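# Gradient Flow Learns Real Modular Addition Through Saddles at Infinity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complete vanishing-initialization limit of gradient flow (GF) for modular addition learned by a canonical polyadic (CP) model with real weights. The result covers addition in every finite abelian group. Yarotsky, Golikov and Gusev solved the complex case and conjectured that, with real weights, the Fourier blocks are learned in interleaved three-stage cascades. We prove this conjecture and identify the random process that sets the order, times and phases of all stages. The middle stage is not a critical point of the loss: two components of the model escape to infinity while their outputs almost cancel. Nevertheless, GF converges to an exact solution at width $\lfloor(3p-1)/2\rfloor$, the smallest width at which addition modulo $p$ can be represented. It therefore finds a convolution algorithm with the optimal number of multiplications. At initialization scale $\sigma\to0$, the norm of this solution diverges like $\sigma^{-1/8}$, with an explicit constant. We also prove that the loss has a deterministic limit as $p\to\infty$, determined by the width ratio.

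## 1 Introduction [Appendix A1]

Few nonlinear learning problems have a training trajectory that can be followed from random initialization to the final solution. Small initialization offers a route to such a description. The usual picture is that GF waits near a saddle point, activates one more component, and moves quickly to the next saddle (Jacot et al., 2021; Pesme & Flammarion, 2023; Kunin et al., 2025).

Modular addition is a standard test case for theories of feature learning. Yarotsky et al. (2026), cited below as YGG, obtained its full limiting trajectory for a CP model with *complex* weights. There the Fourier transform makes the target diagonal, and learning reduces to greedy matching. The networks used in experiments have real weights. Conjugate frequencies then form $2\times2\times2$ blocks of rank three, and YGG left their dynamics as a conjecture.

The obstacle is that such a block has no best rank-two approximation. When two components are active in it, the loss settles but the weights do not. The plateau has no critical point at which to linearize, and its relaxation rates tend to both zero and infinity as the initialization vanishes. We show how GF enters such a plateau, moves along it, and leaves it.

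**Relation to prior work.** Rigorous small-initialization results for tensors treat the first component (Razin et al., 2021) or orthogonally decomposable targets (Ge et al., 2021; YGG). Analyses of real modular addition use an effective alternating dynamics (Kunin et al., 2025) or a regime in which neurons decouple (He et al., 2026a,b). We follow the unmodified flow through all transitions, including those in which components interact strongly.

**Our contributions.**

- **Complete trajectory with real weights.** GF converges to an explicit cascade process at every width, and the diverging weights obey a $1/8$ power law (Theorem 1).
- **Exact convergence at the optimal width.** GF finds a decomposition of minimal rank, although its norm and sharpness diverge as $\sigma\to0$ (Theorem 2, Corollary 1).
- **Two-layer quadratic networks.** The same trajectory describes these networks under mirrored initialization (Corollary 2).
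- **Large-system loss curve.** The normalized loss has a deterministic limit, characterized by a fixed-point equation (Theorem 3).

## 2 Setup and real block targets [Appendix A2]

**Model.** Let $V^1,V^2,V^3$ be real Euclidean spaces. An *atom* is a triple $u=(u^1,u^2,u^3)$, with tensor $[u]=u^1\otimes u^2\otimes u^3$. We identify a tensor $A$ with the cubic form $A(u)=\langle A,[u]\rangle$. All norms are Euclidean or Frobenius. For a target $T$ and width $H$, set $R=T-\sum_{k\le H}[u_k]$ and $L=\frac12|R|^2$. The flow is

$$\dot u_k=\nabla R(u_k),\qquad u_k(0)=\sigma g_k,\tag{1}$$

where the $g_k$ are independent standard Gaussians and $\nabla R$ is the gradient of the cubic form. The differences $|u_k^a|^2-|u_k^b|^2$ are conserved, so they stay $O(\sigma^2)$. We call this *balance*. The *slow time* is $\theta=\sigma t$.

**Targets.** Let $V^a=\bigoplus_iV_i^a$ orthogonally, and let $T=\sum_i\lambda_iT_i$ with $\lambda_i>0$ and $T_i\in V_i^1\otimes V_i^2\otimes V_i^3$. Each *sector* $i$ is of one of two types:

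- *scalar:* $V_i^a\cong\mathbb R$ and $T_i(u)=u^1u^2u^3$;
- *planar:* $V_i^a\cong\mathbb C=\mathbb R^2$ and $T_i=B$, where $B(u)=\operatorname{Re}(u^1u^2u^3)$.

All tensor products are over $\mathbb R$. With $N_{\rm sc}$ scalar and $N_{\rm pl}$ planar sectors, the real rank of $T$ is

$$H_*=N_{\rm sc}+3N_{\rm pl}.$$

The form $B$ is invariant under conjugation and under mode-wise multiplication by the torus

$$\mathbb T=\{\omega\in\mathbb C^3:\ |\omega^a|=1,\ \omega^1\omega^2\omega^3=1\}.$$

Put $\mathbf 1=(1,1,1)$, $E=[\mathbf 1]$, $W=B-E$ and $\beta=\arccos(-1/\sqrt3)$. "Up to signs" means up to negating two factors of an atom.

**Blow-up directions.** The *direction* of a solution of $z'=\nabla A(z)$ that blows up is $\lim\sqrt3\,z/|z|$.

**Lemma 1.** *For $A=B$, $W$ or $E$, and for $u^1u^2u^3$ on $\mathbb R^3$, almost every solution blows up in finite time, and its direction maximizes $A$ on the sphere of radius $\sqrt3$. The maximizers are:*

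- *for $B$, the points of $\mathbb T$, with value $1$;*
- *for $W$, the points $e^{\pm\mathrm i\beta}\mathbf 1$ up to signs, with value $2/\sqrt3$;*
- *in the other two cases, $\mathbf 1$ up to signs, with value $1$.*

*Except for $B$, the maximizers are nondegenerate.*

## 3 Vanishing initialization yields interleaved cascades [Appendix A3]

**Cascade process.** The process has a piecewise constant residual $R_*(\theta)=\sum_i\lambda_iR_i(\theta)$, initially $T$. All atoms start *dormant*. Each dormant atom carries a vector solving

$$\frac{dz_k}{d\theta}=\nabla R_*(z_k),\qquad z_k(0)=g_k.\tag{2}$$

This equation splits into sector components $z_{ki}$. When some $z_{ki}$ blows up, atom $k$ becomes *active* in sector $i$ and is removed from (2). The residual $R_i$ then changes as follows.

| Sector and stage | $R_i$ before | Direction, up to signs | $R_i$ after |
|---|---|---|---|
| planar, $0\to1$ | $B$ | $\omega\in\mathbb T$ | $B-[\omega]$ |
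| planar, $1\to2$ | $B-[\omega]$ | $e^{\mathrm i\kappa\beta}\omega$, $\kappa=\pm1$ | $[\omega']$, where $\omega'=e^{-2\pi\mathrm i\kappa/3}\omega$ |
| planar, $2\to3$ | $[\omega']$ | $\omega'$ | $0$ |
| scalar, $0\to1$ | $[\mathbf 1]$ | $\mathbf 1$ | $0$ |

The other dormant atoms continue from their current positions. In a planar sector, $|R_i|^2$ takes the successive values $4,3,1,0$.

**Proposition 1.** *Almost surely the process is well defined and has exactly $M=\min(H,H_*)$ activations, at distinct finite times $\theta_1<\dots<\theta_M$.*

**Theorem 1 (Cascade limit).** *For almost every $g$, the following hold as $\sigma\to0$, at time $t=\theta/\sigma$, uniformly for $\theta$ in compact subsets of $[0,\infty)\setminus\{\theta_1,\dots,\theta_M\}$.*

1. *The residual $R$ converges to $R_*(\theta)$.*
2. *Dormant atoms have norm $O(\sigma)$. Each active atom is within $O(\sigma)$ of its sector.*
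3. *Let a planar sector $i$ have its second and third activations at $\theta'$ and $\theta''$, with $\theta''=\infty$ if there is no third. For $\theta>\theta'$, each factor of its first two atoms has norm*

$$(1+o(1))\left(\frac{2\lambda_i^4\,(\min(\theta,\theta'')-\theta')}{\sigma}\right)^{1/8}.\tag{3}$$

*All other factors of atoms active in a sector $i$ have norm $\lambda_i^{1/3}+o(1)$.*

The loss is monotone, so for $H\ge H_*$ its final value tends to zero with $\sigma$. At the critical width the convergence is exact.

**Theorem 2 (Exact decomposition of minimal rank).** *Let $H=H_*$. For almost every $g$ and all sufficiently small $\sigma$, the weights converge as $t\to\infty$ to an exact decomposition of $T$. Its factor norms are those of Theorem 1 with $\theta=\infty$. If $N_{\rm pl}\ge1$, the largest Hessian eigenvalue of $L$ at this point is of order $\sigma^{-1/2}$.*

**Proof idea.** An energy inequality separates the sectors even when their weights diverge. Within a planar sector, the orbit that leaves the first plateau is symmetric under permutations of the modes. On symmetric pairs, an explicit formula for the loss confines this orbit to one valley. The valley contains no critical point, so the orbit runs to infinity, and the location of the valley gives the rotation by $2\pi/3$.

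When the two atoms have factor norm $n$, four residual coordinates relax at rate $n^4$, one angle relaxes at rate $n^{-2}$, and $\dot n\sim1/(4n^7)$. The remaining angles are neutral, and we show that their total drift vanishes. The third atom then removes the residual so quickly that the pair stays where it is.

## 4 Real modular addition [Appendix A4]

Let $G$ be an abelian group of order $p$ and $T_{x,y,z}=\mathbb 1\{x+y=z\}$. Then (1) trains the bilinear network $\sum_ku_k^1(x)u_k^2(y)u_k^3$ on the full addition table. Each real character gives a scalar sector with $\lambda=\sqrt p$. Each conjugate pair of non-real characters gives a planar sector with $\lambda=\sqrt{p/2}$.

**Corollary 1.** *Theorems 1 and 2 hold for every finite abelian group. The normalized loss $2L/p^2$ drops by $\frac1{2p},\frac1p,\frac1{2p}$ at the three activations of a planar sector, and by $\frac1p$ at a scalar activation. For $G=\mathbb Z_p$, the critical width is $H_*=\lfloor(3p-1)/2\rfloor$.*

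An exact decomposition with $H$ atoms is a bilinear algorithm for cyclic convolution with $H$ multiplications. GF thus attains Winograd's optimal count. In each block it finds a version of Gauss's method for multiplying complex numbers with three real products.

Now consider the quadratic network of Gromov (2023), normalized as

$$f(x,y)=\frac14\sum_{k=1}^{2H}\big(u_k^1(x)+u_k^2(y)\big)^2u_k^3.$$

Train it by GF on $\frac12\sum_{x,y,z}\big(T_{x,y,z}-\frac1p-f(x,y)_z\big)^2$. Initialize the first $H$ neurons as $\sigma$ times standard Gaussians on the zero-sum subspaces. Initialize the others as their mirror images $(u^1,-u^2,-u^3)$.

**Corollary 2.** *At time $2t$, the first $H$ neurons and the output of this network equal those of (1) at time $t$, with the sector of the trivial character deleted. Hence Theorems 1 and 2 describe its training.*

## 5 Large-system limit [Appendix A5]

Let $G=\mathbb Z_p$ and $H/p\to\alpha\in(0,\infty)$. We use the time parametrization that YGG found for complex weights:

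$$t_{p,\sigma}(v)=\frac{x_p(v)}{\sigma\sqrt p},\qquad x_p(v)=\sqrt3\left(\log p+\tfrac12\log\log p+\log\tfrac{5\sqrt{21\pi}}{27}-v\right)^{-1/2}.$$

**The Poisson sector.** Take one planar sector with $\lambda=1$ and time $v\in\mathbb R$. Its atoms are the points $(\tau,\omega)$ of a Poisson process of intensity $\alpha e^\tau d\tau\,d\omega$, where $d\omega$ is Haar probability measure on $\mathbb T$. While the sector is at stage $0$, such an atom is at $\omega/(\tau-v)$.

Competition from other sectors is modeled by removing each dormant atom at an independent time with survival function $a$, where $a(-\infty)=1$. Run the cascade process with these removals, and let $J_a(v)$ be the stage at time $v$. Let $q_a(v;\tau,\omega)$ be the probability that one additional atom $(\tau,\omega)$, never removed, is activated by time $v$.

**Theorem 3 (Large-system loss curve).** *The equation*

$$a(v)=\exp\left(-\frac12\int q_a(v;\tau,\omega)\,e^\tau d\tau\,d\omega\right)\tag{4}$$

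*has a unique solution $a$. The function*

$$\ell_\alpha(v)=\mathbb P(J_a(v)=0)+\tfrac34\,\mathbb P(J_a(v)=1)+\tfrac14\,\mathbb P(J_a(v)=2)$$

*is continuous, and for every compact $K\subset\mathbb R$ and $\varepsilon>0$,*

$$\lim_{p\to\infty}\limsup_{\sigma\downarrow0}\ \mathbb P\left(\sup_{v\in K}\left|\frac{2L(t_{p,\sigma}(v))}{p^2}-\ell_\alpha(v)\right|>\varepsilon\right)=0.$$

*Moreover $\ell_\alpha(-\infty)=1$, and $\ell_\alpha(+\infty)=0$ if and only if $\alpha\ge3/2$.*

Thus the three stages take place within one window of relative width $1/\log p$ around the time $\sqrt3/(\sigma\sqrt{p\log p})$.

## 6 Discussion

**Why real weights differ from complex weights.** In the complex model, every candidate activation time is fixed at initialization. In the real model, an activation changes the equation obeyed by the dormant atoms in that sector. Later times therefore depend on the phases of earlier atoms.

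**Rank against norm.** The target has an exact decomposition with $H_*$ atoms and factor norms at most $(4\lambda_i/3)^{1/3}$. GF instead selects one whose norm exceeds this by an unbounded factor. On a standard task, then, smaller initialization gives minimal rank together with larger weights and sharper minima.

**Limitations and open directions.** We treat order-three tensors, the full table and continuous time, and we take $\sigma\to0$ before $p\to\infty$. For $H>H_*$ we show that the final loss vanishes with $\sigma$, but not that it equals zero. For non-abelian groups the blocks include matrix multiplication tensors, whose cascades remain open.

## A1 Introduction: context and related work

**Prior work.** The slow time, the use of blow-up times as activation clocks, the real block decomposition and the conjectured levels $4,3,1,0$ come from YGG. We also use their clock tail asymptotics. The rank-two infimum for $B$ goes back to ten Berge et al. (1988). Diverging CP components are a classical subject (Paatero, 2000; de Silva & Lim, 2008). Razin & Cohen (2020) showed that gradient methods can drive norms to infinity in a matrix completion problem.

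Several methods are also borrowed. Describing an escape by a limiting orbit follows Li et al. (2021), Jacot et al. (2021) and Razin et al. (2021). He et al. (2026b) use saddle avoidance for the initial alignment of neurons. The local-limit method is described by Aldous & Steele (2004), and its use for greedy algorithms by Krivelevich et al. (2019).

**Our contribution and differences.** The degeneracy results above show that minimizing sequences must diverge. They do not determine which valley GF enters, where in it GF is when the next atom arrives, or how other sectors are affected. Appendix A3 answers these questions.

## A2 Setup: technical preliminaries

**Rank.** Expanding real parts gives $B=\frac43\sum_{\zeta^3=1}[\zeta\mathbf 1]$, so $\operatorname{rank}T\le H_*$. The tensor $T$ is isomorphic to the multiplication tensor of $\mathbb R^{N_{\rm sc}}\times\mathbb C^{N_{\rm pl}}$. The rank of a finite-dimensional unital associative algebra is at least twice its dimension minus the number of its maximal two-sided ideals (Alder & Strassen, 1981; see Winograd, 1977, for convolution). Here this bound equals $H_*$.

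**Proof of Lemma 1.** For $E$, the imaginary parts are constant and the real parts follow the scalar flow. It therefore suffices to treat the other three forms.

In the time $\int|z|$, the unit vector $\hat z=z/|z|$ follows the spherical gradient $\nabla_SA$, and $(\log|z|)'=3A(\hat z)$. An analytic gradient flow on a compact manifold converges (Łojasiewicz, 1984). Almost no trajectory converges to a critical point whose Hessian has a positive eigenvalue (Lee et al., 2019, applied to the time-one map).

The form $A$ is harmonic, so its spherical Laplacian is a negative multiple of $A$. This excludes critical points with $A<0$. At a critical point with $A=0$, the Euclidean Hessian annihilates $\hat z$ and restricts to the spherical Hessian. It is traceless. It is also nonzero, because no nonzero vector contracts $A$ to the zero matrix. Such points are excluded too. Hence the limit has $A>0$, and blow-up occurs in finite time.

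At a critical point with $A>0$ the three factors have equal norms, which we scale to $1$. For $B$, the value is the cosine of the sum of the phases, which gives $\mathbb T$. The scalar case is immediate, as is nondegeneracy for it and for $E$.

For $W$, write $u^a=\mu_a+\mathrm i\nu_a$, so that

$$W=-(\mu_1\nu_2\nu_3+\nu_1\mu_2\nu_3+\nu_1\nu_2\mu_3).$$

A critical point of value $\gamma>0$ satisfies $\gamma\mu_1=-\nu_2\nu_3$ and $\gamma\nu_1=-(\mu_2\nu_3+\nu_2\mu_3)$, and the cyclic permutations. Hence $\gamma^2\nu_1=\nu_1(\nu_2^2+\nu_3^2)$. If two of the $\nu_a$ vanished, we would get $u=0$.

Suppose that only $\nu_1$ vanishes. Then $\mu_2=\mu_3=0$ and $\nu_2,\nu_3=\pm1$. On nearby triples of unit vectors, to second order,

$$W=1-\tfrac12(\nu_1^2+\mu_2^2+\mu_3^2)-\nu_1(\pm\mu_2\pm\mu_3).$$

The Hessian has the eigenvalue $\sqrt2-1>0$, so this point is a saddle.

If no $\nu_a$ vanishes, then $\nu_a^2=\gamma^2/2$ and $\mu_a^2=\gamma^2/4$. So $\gamma=2/\sqrt3$ and $u=e^{\pm\mathrm i\beta}\mathbf 1$ up to signs. At $e^{\pm\mathrm i\beta}\mathbf 1$, the Euclidean Hessian has zero diagonal blocks and off-diagonal blocks $W(\cdot,\cdot,u^3)$, whose eigenvalues are $\gamma$ and $-\gamma/2$. Its spectrum is therefore $\gamma\cdot(2,-1,-1,-1,\frac12,\frac12)$. The first eigenvalue is radial and the others are below $\gamma$. This proves nondegeneracy. ∎

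**Lemma 2 (Escape).** *Let $\hat x_*$ be a nondegenerate maximizer of $A$ on the unit sphere. Let $\dot x=\nabla A(x)+\zeta$, $r=|x|$ and $\hat x=x/r$. Suppose that $|\zeta|\le\varepsilon(t)r^2$ with $\varepsilon$ nondecreasing and sufficiently small, and that $|\hat x-\hat x_*|\le\varepsilon$ initially. Then*

$$|\hat x-\hat x_*|\le C\varepsilon(t),\qquad cr^2\le\dot r\le Cr^2.$$

*Proof.* We have $\dot{\hat x}=r(\nabla_SA(\hat x)+O(\varepsilon))$ and $\dot r=r^2(3A(\hat x)+O(\varepsilon))$. Near $\hat x_*$, the distance to $\hat x_*$ decreases whenever it exceeds $C\varepsilon$. ∎

In particular, $\int^tr^k\le Cr(t)^{k-1}$ for $k=2,3$, and the time spent with $r\ge r_0$ is at most $C/r_0$.

## A3 Vanishing initialization yields interleaved cascades: proof and details

### A3.1 The limiting process

**Proof of Proposition 1.** Suppose that the first $m<M$ events are well defined. Fix the ordered list of atoms activated in them, and condition on the initial vectors of these atoms. On the event that this list occurs, they determine $R_*$ up to and including the $m$th update.

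Each remaining $z_{ki}(\theta_m)$ is the image of an independent Gaussian under a flow map, which is a diffeomorphism on its open domain. Their joint law is thus absolutely continuous. After a torus rotation, Lemma 1 applies in every unfinished sector. It gives finite blow-up times and the tabulated directions.

The blow-up time is homogeneous of degree $-1$ in the initial point, so its level sets are null. Hence there are no ties. ∎

### A3.2 The one-sector statement

Fix a good $g$ and a sequence $\sigma\to0$. We pass to subsequences freely, since the limits claimed do not depend on them. Constants do not depend on $\sigma$. Derivatives of norms are upper Dini derivatives.

In A3.2–A3.7 we work in a single sector. Measuring weights in units of $\lambda^{1/3}$ and time in units of $\lambda^{-4/3}$ makes $\lambda=1$. Let $x_1,\dots,x_J$ be curves of atoms in the sector, with $J\le3$ in the planar case and $J\le1$ in the scalar case. The atom $x_j$ is zero before a time $t_j$, and $t_{J+1}$ is a final time. The numbers $\sigma t_j$ converge to strictly increasing finite limits.

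Here $R=T_i-\sum_j[x_j]$ and $L=\frac12|R|^2$ refer to this sector. We assume:

**(a)** For $t\ge t_j$, we have $\dot x_j=\nabla R(x_j)+\xi_j$ with $|\xi_j|\le\sigma^{5/3}(|x_j|+\sigma)$, and $|x_j^a|^2-|x_j^b|^2=O(\sigma^2)$.

**(b)** We have $\sigma\ll|x_j(t_j)|=O(\sigma\log\frac1\sigma)$, and $\sqrt3\,x_j(t_j)/|x_j(t_j)|$ converges to a direction allowed by the table.

**Proposition 2.** *Under these assumptions, $|x|=O(\sigma^{-1/8})$ throughout. There is $d=o(1/\sigma)$ such that, uniformly on each plateau $[t_j+d,t_{j+1})$:*

1. *$R$ converges to the tabulated residual.*
2. *If $j\ge2$, the factors of $x_1$ and $x_2$ have norm $(1+o(1))\big(2(\min(t,t_3)-t_2)\big)^{1/8}$. The other factors present have norm $1+o(1)$.*
3. *For any vectors $h_1,\dots,h_j$ and modes $b\ne c$,*

$$\Big|\sum_{l\le j}h_l\otimes x_l^b\otimes x_l^c\Big|^2\ge c_0\,\sigma^{1/4}\sum_{l\le j}|h_l|^2.$$

We argue while $|x|\le\sigma^{-1/7}$. The resulting bound $O(\sigma^{-1/8})$ shows that this level is never reached. Thus $|\xi|\le\sigma^{3/2}$. Since $\dot L\le-\frac12|\nabla L|^2+\frac12|\xi|^2$, between insertions of atoms we have

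$$c\int_t^{t'}\big(|\dot x|^2+|\nabla L|^2\big)\le L(t)-L(t')+C\sigma^2.\tag{A1}$$

In particular, $R$ is bounded.

Tensors of rank at most one have squared distance at least $3$ from $B$, because $|B|^2=4$ and $B$ has spectral norm $1$. Tensors of rank at most two have distance at least $1$. Indeed, contraction with a suitable unit vector removes one summand and turns $B$ into an orthogonal matrix (YGG, Proposition 2).

### A3.3 The first atom

Suppose that $\dot x=\nabla(B-[x])(x)+\zeta$. Write $x^1x^2x^3=m^3e^{\mathrm i\psi}$ with $m>0$. Then

$$\frac{\dot x^a}{x^a}=\frac{m^3e^{-\mathrm i\psi}-m^6}{|x^a|^2}+\frac{\zeta^a}{x^a}.$$

While $m\gg\sigma$, balance gives $|x^a|=(1+o(1))m$. Apart from the forcing, all three phase velocities have the sign of $-\sin\psi$, and they add up to $\dot\psi$. Consequently, while $|\psi|<\pi$,

$$\operatorname{Var}(\arg x^a)\le|\psi_{\rm initial}|+C\int\frac{|\zeta|}m,\qquad \dot m=(1+o(1))\,m^2(\cos\psi-m^3)+O(|\zeta|),\tag{A2}$$

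where $\operatorname{Var}$ is total variation.

For $x=x_1$ on $[t_1,t_2)$, we have $|\zeta|/m=O(\sigma^{5/3})$. The phases therefore move by $o(1)$. The modulus $m$ increases to $1+o(1)$ in time $o(1/\sigma)$ and stays there. This proves Proposition 2 for $j=1$. The same computation applies to a scalar sector.

### A3.4 Coordinates for a cancelling pair

Write $x_1=Q+P$ and $x_2=Q-P$. Their tensor is

$$Y=2\big(Q^1\otimes P^2\otimes P^3+P^1\otimes Q^2\otimes P^3+P^1\otimes P^2\otimes Q^3\big)+2[Q].$$

Up to $O(|\xi|)$, the flow is

$$\dot Q=\nabla R(P)+\nabla R(Q),\qquad \dot P^1=R(\cdot,P^2,Q^3)+R(\cdot,Q^2,P^3),\tag{A3}$$

and similarly in the other modes. Introduce moving frames $e_a=e^{\mathrm i\varphi_a}$, $f_a=\mathrm ie_a$, with

$$P^a=n_af_a,\qquad Q^a=q_ae_a+s_af_a,\qquad n=n_1,\qquad \Phi=\varphi_1+\varphi_2+\varphi_3,$$

where $n_a>0$. Balance says that $n_a^2+|Q^a|^2$ and $n_as_a$ are independent of $a$ up to $O(\sigma^2)$.

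Suppose that $n$ is large, $Y$ is bounded and $|Q|\le\varepsilon n$, with $\varepsilon$ small. In these frames, the nonzero entries of $Y-2[Q]$ are $2q_an_bn_c$ and $2\sum_as_an_bn_c$, where $\{a,b,c\}=\{1,2,3\}$. By balance, their norm is at least $cn^2|Q|-O(\sigma^2n)$. Also $|[Q]|\le\varepsilon^2n^2|Q|$. Hence

$$|Q|=O(n^{-2}),\qquad n_a=n(1+O(n^{-6})).\tag{A4}$$

When there is no third atom, the entries of $R=B-Y$ are

$$\begin{aligned}
\rho_0&=R(e_1,e_2,e_3)=\cos\Phi-2q_1q_2q_3,\\
\rho_1&=R(f_1,e_2,e_3)=-\sin\Phi-2s_1q_2q_3,\\
y_1&=R(e_1,f_2,f_3)=-\cos\Phi-2q_1n_2n_3-2q_1s_2s_3,\\
y_0&=R(f_1,f_2,f_3)=\sin\Phi-2\textstyle\sum_as_an_bn_c-2s_1s_2s_3,
\end{aligned}\tag{A5}$$

with $\rho_2,\rho_3,y_2,y_3$ defined cyclically. Up to $O(|\xi|)$, the equation for $P^1$ reads

$$\begin{aligned}
\dot n_1&=n_2(q_3y_3+s_3y_0)+n_3(q_2y_2+s_2y_0),\\
-n_1\dot\varphi_1&=n_2(q_3\rho_2+s_3y_1)+n_3(q_2\rho_3+s_2y_1).
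\end{aligned}\tag{A6}$$

### A3.5 The second atom and the orbit to infinity

Using the symmetries, assume that $\omega=\mathbf 1$ and that $x_2(t_2)$ has limiting unit direction $\hat x_*=e^{\mathrm i\beta}\mathbf 1/\sqrt3$.

**Step 1: a limiting orbit.** Let $r=|x_2|$ and fix a small $\eta>0$. While $r\le\eta$ and $x_1$ is near $\mathbf 1$, Lemma 2 with $A=W$ gives $\dot r\asymp r^2$. The second atom exerts a force $O(r^3)$ on $x_1$, with time integral $O(r^2)$. By (A2), and then by Lemma 2 again,

$$x_1=\mathbf 1+O(r^2)+o(1),\qquad \hat x_2=\hat x_*+O(r^2)+o(1).\tag{A7}$$

So $x_1$ does stay near $\mathbf 1$. The norm $r$ reaches $\eta$ after a delay that tends to infinity and is $o(1/\sigma)$.

Shift this moment to time zero. By (A1) and (A7), a subsequence converges locally uniformly to a solution $X=(X_1,X_2)$ of the unforced flow, defined on $\mathbb R$. For $t\le0$, it satisfies $\dot r\asymp r^2$ and (A7) without the $o(1)$ terms. Its loss is strictly decreasing and tends to $3/2$ as $t\to-\infty$.

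**Step 2: the orbit is symmetric.** Let $\tilde X$ be obtained from $X$ by permuting the modes. It solves the same equation, has the same $r(t)$, and also satisfies (A7). Put $d_1=|X_1-\tilde X_1|$ and $d_2=|X_2-\tilde X_2|/r$. Both tend to zero as $t\to-\infty$.

The one-atom loss is $\frac32+\frac12|1-x^1x^2x^3|^2$. Its Hessian is at least $-Cr^2$ on the segment from $X_1$ to $\tilde X_1$. Together with the nondegeneracy of $\hat x_*$, this gives, at early times,

$$\dot d_1\le Cr^2d_1+Cr^3d_2,\qquad \dot d_2\le r(-cd_2+Cd_1).$$

Take suprema over $(-\infty,t]$. The first inequality gives $\sup d_1\le Cr(t)^2\sup d_2$, and the second gives $\sup d_2\le C\sup d_1$. For early $t$, both suprema must vanish. By uniqueness, $X=\tilde X$ at all times.

**Step 3: confinement.** We may now write $X_j=r_je^{\mathrm i\alpha_j}\mathbf 1$, with $(\alpha_1,\alpha_2)\to(0,\beta)$ as $t\to-\infty$. Since $2L<3$, the two atoms are never zero or proportional. Put

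$$\varphi=\tfrac12(\alpha_1+\alpha_2),\qquad \chi=\cos(\alpha_2-\alpha_1).$$

The unit tensors $[e^{\mathrm i\alpha_j}\mathbf 1]$ have inner product $\chi^3$ with each other and $\cos3\alpha_j$ with $B$. Projecting $B$ on their sum and difference shows that its squared distance from their span is

$$\Gamma(\varphi,\chi)=\frac{3\cos^23\varphi}{1-\chi+\chi^2}+\frac{3\sin^23\varphi}{1+\chi+\chi^2}.$$

Along the orbit, $\Gamma\le2L<3$. But $\Gamma=3$ when $\chi=0$, and $\Gamma>3$ when $\cos3\varphi=0$ and $-1<\chi<0$. The orbit starts from $(\varphi,\chi)=(\beta/2,-1/\sqrt3)$. Hence, at all times,

$$\pi/6<\varphi<\pi/2,\qquad -1<\chi<0.$$

The function $\Gamma$ has no critical point in this region. Indeed, $\partial_\varphi\Gamma=0$ forces $\varphi=\pi/3$, where $\partial_\chi\Gamma>0$.

**Step 4: divergence.** We have $\int_0^\infty|\dot X|^2<\infty$, and therefore $|X(t)|=O(\sqrt t)$. So there is a sequence of times tending to infinity along which $|X||\dot X|\to0$. All limits in this step are taken along it. Note that $|X|$ is bounded below.

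Suppose that $X$ had a finite limit point. It would be a critical point with $2L<3$, and hence would lie inside the region above. Its amplitudes $r_j^3$ would be optimal, so it would give a critical point of $\Gamma$. This is impossible, and thus $|X|\to\infty$.

Since $Y$ is bounded, it follows that $\chi\to-1$ and $r_1/r_2\to1$. Thus $Q=o(n)$, estimate (A4) holds, and $e_a=-e^{\mathrm i\varphi}+o(1)$.

By (A3), $\dot Q\to0$ implies $y\to0$. Then (A5) gives $2n^2q_a=-\cos\Phi+o(1)$ and $\rho_a=-\sin\Phi+o(1)$. By (A6), $n\dot P\to0$ now implies $\sin\Phi\cos\Phi\to0$. But

$$2L=\cos^2\Phi+3\sin^2\Phi+o(1)$$

stays below a constant smaller than $3$. So $\sin\Phi\to0$, which forces $\varphi\to\pi/3$. We conclude that

$$e_a\to e^{-2\pi\mathrm i/3},\qquad R\to[e^{-2\pi\mathrm i/3}\mathbf 1].$$

This is the tabulated $[\omega']$.

Rotate so that $\omega'=\mathbf 1$. Moving along the sequence slowly enough as $\sigma\to0$, we obtain times $t'=t_2+o(1/\sigma)$ at which the actual pair satisfies

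$$n\to\infty,\qquad n^8=o(1/\sigma),\qquad Q=o(n),\qquad \varphi_a\to0,\qquad y\to0.$$

### A3.6 Motion along the plateau

Start at $t'$ and work before $t_3$. Fix a small $\varepsilon$. We argue while $n\ge1/\varepsilon$ and $|\varphi_a|,|y|,|Q|/n\le\varepsilon$.

Put $w=|\Phi|+|y|+n^{-6}$. By (A4), (A5) and balance,

$$q_a=-\frac{1+O(w)}{2n^2},\qquad s_a=O(wn^{-2}).$$

Since $\sigma\le n^{-7}$, assumption (a) gives $|\xi|=O(n^{-10})$. Substitution in (A6) yields

$$\dot n=-\frac{y_2+y_3}{2n}+O\Big(\frac{w|y|}n+n^{-10}\Big),\qquad \dot\varphi_a=-\frac{\Phi+O(w|\Phi|+|y|^2+n^{-9})}{n^2}.\tag{A8}$$

In the equation for $Q$, the rotation of the frame contributes $O(wn^{-4})$. Therefore

$$\dot q_a=n^2y_a+\frac1{4n^4}+O(wn^{-4}),\qquad \dot s_a=n^2y_0+O(wn^{-4}).$$

Differentiating (A5) now gives

$$\dot y_a=-2n^4\Big(y_a+\frac1{4n^6}\Big)+O(wn^{-2}),\qquad \dot y_0=-6n^4y_0+O(wn^{-2}).$$

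Let $\tilde y$ have the entries $y_0$ and $y_a+\frac14n^{-6}$, $a=1,2,3$. For small $\varepsilon$, we obtain

$$\begin{aligned}
\tfrac d{dt}|\tilde y|&\le-n^4|\tilde y|+Cn^{-2}\big(|\Phi|+n^{-6}\big),\\
\tfrac d{dt}|\Phi|&\le-n^{-2}|\Phi|+Cn^{-2}\big(|y|^2+n^{-9}\big).
\end{aligned}\tag{A9}$$

During the first unit of time, $n$ and the $\varphi_a$ change by $o(1)$, and $y$ stays $o(1)$. At its end, (A9) gives $Z:=n^6|\tilde y|=o(1)$.

From then on, while $Z\le\varepsilon$, we have $|y|=O(n^{-6})$ and

$$\dot n=\frac{1+O(Z+|\Phi|+n^{-3})}{4n^7},\qquad \dot Z\le-n^4\Big(\frac Z2-C\big(|\Phi|+n^{-6}\big)\Big).$$

So $n$ increases, and $\int n^{-11}dt\le C\int n^{-4}dn=o(1)$. The second line of (A9) then gives

$$\sup|\Phi|+\int n^{-2}|\Phi|\,dt=o(1).$$

By (A8), each $\varphi_a$ has total variation $o(1)$. The inequality for $\dot Z$ gives $Z=o(1)$. Together with (A4), this improves all the standing bounds, so they hold until $t_3$.

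We have shown that $R=E+o(1)$ and $\frac d{dt}n^8=2+o(1)$. For a large enough $d=o(1/\sigma)$, parts 1 and 2 of Proposition 2 follow for $j=2$.

We also need the energy at the end of the plateau. On the second half of $[t_2,t_3]$, we have $n\asymp\sigma^{-1/8}$. So (A9) gives $\Phi(t_3)=O(n^{-9})$, and (A5) gives

$$L(t_3)=\tfrac12+O(n^{-6})=\tfrac12+O(\sigma^{3/4}).\tag{A10}$$

By (b), inserting the third atom does not affect this estimate.

### A3.7 The third atom

Let $n_*=n(t_3)\asymp\sigma^{-1/8}$ and $r=|x_3|$. Change signs so that the initial direction of $x_3$ tends to $\mathbf 1$.

**Step 1: growth to a fixed size.** Fix small $\varepsilon$ and $\eta$. We argue while $r\le\eta$ and the pair is within $\varepsilon n_*$ of its position at $t_3$.

By (A4), $\langle Y,E\rangle=O(\varepsilon)$, so $\langle R,E\rangle\ge1-C\varepsilon-\eta^3$. Also $|R|\le1+o(1)$ by (A1) and (A10). Thus $|R-E|^2\le C(\varepsilon+\eta^3)$, and Lemma 2 applies with $A=E$.

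The rank-two bound gives $L\ge\frac12-r^3$. Consider the interval on which $r\in[r_0,2r_0]$. Its length is at most $C/r_0$. By (A1) and (A10), the integral of $|\dot x|^2$ over it is at most $C(\sigma^{3/4}+r_0^3)$. By Cauchy–Schwarz, the path length on this interval is at most $C(\sigma^{3/8}r_0^{-1/2}+r_0)$.

Summing over dyadic $r_0$ bounds the total length by

$$C\sigma^{3/8}r(t_3)^{-1/2}+C\eta=o(\sigma^{-1/8}),$$

because $r(t_3)\gg\sigma$. So the pair moves by $o(n_*)$, and $r$ reaches $\eta$ in time $o(1/\sigma)$.

**Step 2: capture.** On bounded time intervals after this moment, (A1) bounds the path length. Hence $P/n\to\mathrm i\mathbf 1$, and (A4) holds.

Use the real basis $\{1,\mathrm i\}$ in each mode. Let $\Pi$ project onto the four entries with at most one index $\mathrm i$. These are the entries listed in $\nabla R(\mathbf 1)$, and the other four are listed in $\nabla R(\mathrm i\mathbf 1)$. Since $|\nabla R(P)+\nabla R(Q)|\le|\nabla L|$,

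$$|R-\Pi R|\le n^{-2}|\nabla L|+o(1)|R|.\tag{A11}$$

By (A1), the right side tends to zero in $L^2$ on bounded intervals. Moreover $\Pi R=\Pi(E-[x_3])+o(1)$. Thus a subsequence of $x_3$ converges to a gradient flow, with equal factor norms, of

$$F(u)=\tfrac12|\Pi(E-[u])|^2=\tfrac12(1-\mu_1\mu_2\mu_3)^2+\tfrac12\sum_a\nu_a^2\mu_b^2\mu_c^2,$$

where $u^a=\mu_a+\mathrm i\nu_a$.

Initially $\mu_a>0$ and $F\le\frac12-c\eta^3+C\eta^6<\frac12$. So $\mu_1\mu_2\mu_3$ stays in a compact subset of $(0,2)$. The equation $\dot\nu_a=-\nu_a\mu_b^2\mu_c^2$ keeps $\nu$ bounded. Equality of the factor norms then bounds each $\mu_a$ above and away from zero.

It follows that $\nu\to0$. Every limit point is critical, so it has $\mu_1\mu_2\mu_3=1$ and equals $\mathbf 1$. By (A1) and a diagonal choice, there are times $t''=t_3+o(1/\sigma)$ at which $x_3\to\mathbf 1$ and $R\to0$, while the pair has moved by $o(n_*)$.

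**Step 3: locking.** While $x$ stays in a small ball of fixed radius about $x(t'')$, estimate (A11) holds, and

$$|\Pi R|\le|\nabla L|+C|x_3-\mathbf 1||R|.$$

Hence $c|R|\le|\nabla L|\le Cn_*^2|R|$, and

$$\tfrac d{dt}|R|\le-c|\nabla L|+Cn_*^2|\xi|.$$

Integrating from $t''$ gives

$$\sup|R|+\int\big(|R|+|\dot x|\big)\le C|R(t'')|+C\sigma^{-1/4}\int|\xi|.\tag{A12}$$

The right side is $o(1)$, since $\int|\xi|=O(\sigma^{1/2})$. So $x$ stays in the ball, and parts 1 and 2 hold for $j=3$.

**Step 4: part 3.** For $j=2,3$ we have $Y=W+o(1)$ and $P=n(\mathrm i\mathbf 1+o(1))$. The entries of $Y$ and balance then give $Q=-(\mathbf 1+o(1))/(2n^2)$. The sum in part 3 equals

$$(h_1+h_2)\otimes(P^b\otimes P^c+Q^b\otimes Q^c)+(h_1-h_2)\otimes(P^b\otimes Q^c+Q^b\otimes P^c)+h_3\otimes x_3^b\otimes x_3^c,$$

with the last term absent for $j=2$. The three matrices have norms of order $n^2$, $n^{-1}$ and $1$, and their directions are asymptotically orthogonal. Since $n=O(\sigma^{-1/8})$, Proposition 2 follows. ∎

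### A3.8 Completion of the proofs

We return to the full system (1).

**Separation of sectors.** For an atom declared active in sector $i$, write $u_k=x_k+h_k$, with $x_k^a\in V_i^a$ and $h_k^a\perp V_i^a$. Then

$$R=R_0-\Delta_1-\Delta_2-\Delta_3-D.$$

Here $R_0=T-\sum[x_k]$ is the sum of the sector residuals, $\Delta_l$ collects the terms of degree $l$ in $h$, and $D$ is the tensor of the dormant atoms. Both $\Delta_1$ and $\Delta_2$ are orthogonal to every $V_i^1\otimes V_i^2\otimes V_i^3$.

Suppose that

$$|h|\le C_1\sigma,\qquad |x|\le\sigma^{-1/7},\qquad |u_k|\le\sigma\log\tfrac1\sigma\ \text{ for dormant }k.\tag{A13}$$

Then $|R-R_0|=O(\sigma^{5/7})$, and the part of $R-R_0$ inside any sector is $O(\sigma^3\log^3\frac1\sigma)$. Project (1) onto the sector of atom $k$. Every term involving the rest of $R-R_0$ contains a factor of $h_k$. So $x_k$ follows its sector flow with an error

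$$|\xi_k|\le C\sigma^3\log^3\tfrac1\sigma\,|x_k|^2+C\sigma^{12/7}(|x_k|+\sigma).$$

Balance passes from $u_k$ to $x_k$ with error $O(\sigma^2)$. Thus assumption (a) holds.

For the components outside the sectors, Euler's identity gives

$$\begin{aligned}
\tfrac12\tfrac d{dt}|h|^2&=\langle R,\Delta_1+2\Delta_2+3\Delta_3\rangle\\
&\le-\tfrac12|\Delta_1|^2+C\big(|\Delta_2|^2+|\Delta_3|+|D|^2\big)\le-\tfrac12|\Delta_1|^2+C\sigma^3.
\end{aligned}\tag{A14}$$

Group the terms of $\Delta_1$ by sector and by the mode that carries $h$. Different groups are orthogonal. When every occupied sector is on a plateau, part 3 of Proposition 2 therefore gives

$$|\Delta_1|^2\ge c\sigma^{1/4}|h|^2.\tag{A15}$$

**Proof of Theorem 1.** We construct times $\bar t_m$, with $\sigma\bar t_m\to\theta_m$, at which the $m$th atom of the cascade process is declared active. The induction hypothesis has three parts:

- (A13) holds up to $\bar t_m$;
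- (b) holds for each declared atom;
- $u_k(\bar t_m)/\sigma\to z_k(\theta_m)$ for each remaining dormant atom.

It holds for $m=0$, with $\bar t_0=\theta_0=0$.

Enlarge $C_1$ so that $|h(\bar t_m)|\le C_1\sigma/2$. Fix $\Theta>\theta_M$. Keep the active set unchanged until the first time $t^*$ at which (A13) is about to fail or $\sigma t=\Theta$. Extend each sector trajectory beyond $t^*$ by its unforced flow, so that Proposition 2 applies.

On $[\bar t_m,t^*]$ we obtain $|x|=O(\sigma^{-1/8})$. After an initial period of length $o(1/\sigma)$, all occupied sectors are on plateaus, and $R$ converges to the cascade residual after $m$ events.

By (A14), $|h|^2$ grows by $o(\sigma^2)$ during the initial period. Afterwards, by (A15), it decreases whenever it exceeds $C\sigma^{11/4}$. So neither of the first two bounds in (A13) can fail.

A dormant atom satisfies exactly

$$\frac d{d\theta}\frac{u_k}\sigma=\nabla R\Big(\frac{u_k}\sigma\Big).$$

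The residual is bounded, and it converges outside a slow-time interval of vanishing length. By Grönwall's inequality, $u_k/\sigma-z_k\to0$ uniformly up to $\theta_{m+1}-\delta$, for each $\delta>0$. In particular, $\sigma t^*>\theta_{m+1}-\delta$ for small $\sigma$.

Let $\delta_\sigma\to0$ so slowly that this convergence and (A13) persist up to

$$\bar t_{m+1}=(\theta_{m+1}-\delta_\sigma)/\sigma.$$

Exactly one component $z_{ki}$ blows up at $\theta_{m+1}$. Hence the new atom satisfies (b), and its other components are $O(\sigma)$. After enlarging $C_1$, the induction hypothesis holds for $m+1$. For $m=M$, the same argument runs up to $\Theta$, which is arbitrary.

All three claims now follow from these bounds and Proposition 2. Restoring units turns the norm of the pair into $\lambda^{1/3}\big(2\lambda^{4/3}(\min(t,t_3)-t_2)\big)^{1/8}$, which is (3). ∎

**Proof of Theorem 2.** After the last transition, $D=0$ and every sector is complete. Estimate (A12) has no restriction on the length of the time interval. It also holds in scalar sectors, where $|\nabla L|\asymp|R|$ near the limit.

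Restart time at this point. We argue while the sector residuals, and the displacements of the $x_k$, stay below a small constant. Then (A15) remains valid, and the first inequality of (A14) gives

$$|h(t)|\le C\sigma e^{-c\sigma^{1/4}t}.$$

With $D=0$, the projection argument above gives $|\xi|\le C\sigma^{-3/8}|h|^2$. Hence $\int_0^\infty|\xi|=O(\sigma^{11/8})$.

By (A12), the standing bounds hold forever, $x$ has finite length, and the sector residuals are integrable in time. So the weights converge and $R\to0$. They move by $o(1)$, which gives the stated norms.

At zero loss, the top Hessian eigenvalue is the squared operator norm of the Jacobian of $\sum_k[u_k]$. This is of order $n_*^4\asymp\sigma^{-1/2}$. ∎

## A4 Real modular addition: Fourier details

**Proof of Corollary 1.** Let $\phi$ range over the characters of $G$, normalized to unit length. Orthogonality gives $T=\sqrt p\sum_\phi\phi\otimes\phi\otimes\bar\phi$.

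For a conjugate pair, use the basis $\sqrt2\operatorname{Re}\phi,\ \sqrt2\operatorname{Im}\phi$, with the second vector negated in the third mode. The pair then contributes $\sqrt{p/2}\,B$, as in YGG. The loss drops follow from the levels $4,3,1,0$. The group $\mathbb Z_p$ has one real character for odd $p$ and two for even $p$, which gives $H_*$. ∎

**Proof of Corollary 2.** A neuron and its mirror image together output $[u]$. If all factors have zero sum, then the residual has zero sum along every mode. The terms $u^1(x)^2$ and $u^2(y)^2$ then contribute nothing to any gradient, and each neuron has velocity $\frac12\nabla R(u)$.

This velocity has zero-sum factors and commutes with mirroring. The mirrored zero-sum configurations are therefore invariant, and on them the flow is (1) at half speed. ∎

## A5 Large-system limit: proofs

By Theorem 1 and monotonicity of the loss, it suffices to show that the normalized loss of the cascade process converges in probability, at each $v$, to a continuous limit.

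Locally uniformly, $x_p(v)=x_p(0)+w_p(v+o(1))$, where $w_p=\frac{\sqrt3}2(\log p)^{-3/2}$. We may therefore define $v$ by $\sqrt p\,\theta=x_p(0)+w_pv$. Fix a horizon $V$, and call a pair $(k,i)$ an *edge*.

**Step 1: the Poisson limit.** In a planar sector put $Z=w_pz_{ki}/\sqrt2$, so that $dZ/dv=\nabla R_i(Z)$. Let $\tau$ and $\omega$ be the blow-up time and direction that this edge would have if the sector stayed at stage $0$. By torus invariance, $\omega$ is uniform and independent of $\tau$.

The vector $g_{ki}/\sqrt2$ is a standard complex Gaussian, and the flow of $B$ is the complex scalar flow of YGG. Their Theorem 3 states that the distribution function $F_3$ of its blow-up time satisfies $pF_3(x_p(v))\to e^v$ locally uniformly. Hence the points $(\tau,\omega)$ of a sector converge to the Poisson process of Section 5.

With probability tending to one, all initial values of $Z$ are $O(1/\log p)$. So the stage-$0$ invariants $|Z^a|^2-|Z^b|^2$ and $\operatorname{Im}(Z^1Z^2Z^3)$ tend to zero uniformly.

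Let $\rho=|Z|/\sqrt3$. Once $\rho$ exceeds a fixed $\delta>0$, we have $B(Z)>0$, because the norm has grown and $B(Z)$ is increasing. From then on $Z/\rho$ is within $o(1)$ of $\mathbb T$, $(1/\rho)'=-1+o(1)$, and the phase velocities $-\operatorname{Im}(Z^1Z^2Z^3)/|Z^a|^2$ are $o(1)$. Thus

$$Z(v)=\frac{\omega+o(1)}{\tau-v}\qquad\text{whenever }\rho(v)\ge\delta.\tag{A16}$$

This applies in particular when $\tau-v$ is bounded, since $\rho\ge1/(\tau-v)$.

**Step 2: finitely many relevant edges.** By Lemma 1, $(1/\rho)'\ge-2/\sqrt3$ at every stage. Let $\tau_{\min}$ be the smallest clock of a sector. Its first activation occurs at some time $v_1\ge\tau_{\min}$.

If an edge with $\tau>V$ blows up by time $V$, then $1/\rho(v_1)\le\frac2{\sqrt3}(V-v_1)$. Use (A16) and $2/\sqrt3<6/5$. For large $p$, and $\tau_{\min}$ bounded below, an edge can blow up by time $V$ only if

$$\tau_{\min}\le V,\qquad \tau\le V+\tfrac15(V-\tau_{\min}).$$

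Call such edges *relevant*, and let $N$ be their number in the Poisson sector.

The density of $\tau_{\min}$ at $s$ is at most $\alpha e^s$. Given $\tau_{\min}=s\le V$, the variable $N-1$ is Poisson with mean $O(e^{-s/5})$. Therefore

$$\mathbb EN^2\le C\int_{-\infty}^Ve^{3s/5}ds<\infty.\tag{A17}$$

**Step 3: possible times.** For an edge $e$, let $S_e$ be the finite set of times $v\le V$ at which it could blow up, over all choices of at most two other edges as the earlier activations in its sector. We show that these times are almost surely continuous under the approximation (A16), and that their laws have no point masses.

At stage $1$, after a rotation, an atom starts from $\omega/(\tau-v_1)$ with $\omega$ uniform on $\mathbb T$. Almost surely $W(\omega)=1-E(\omega)>0$, so it blows up. Its factors have equal norms, and its phases follow the gradient of $W$ on the three-dimensional torus of all phases.

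On that torus, the set attracted by the saddles found in A2 is invariant and null. On $\mathbb T$, the derivative of the sum of the phases is a positive multiple of $\prod_a\operatorname{Im}\omega^a$. The flow is thus transverse to $\mathbb T$ almost everywhere, so the invariant null set meets $\mathbb T$ in a null set.

The direction is therefore almost surely a maximizer. By Lemma 2, the blow-up time and the sign $\kappa$ are continuous at such initial data. For fixed $\omega$ and $v_1$, the time is a nonconstant affine function of $\tau$.

At stage $2$, the flow of $E$ blows up exactly when $\mu_1\mu_2\mu_3$ becomes positive. The remaining time is then $\frac12\int_0^\infty\prod_a(\mu_a^2+s)^{-1/2}ds$. Blow-up times are always lower semicontinuous. So this one is continuous with values in $(0,\infty]$, and analytic where finite.

Fix the first two edges and the mark $\omega$ of a third. As a function of $\tau$, its blow-up time tends to infinity at the right end of each maximal interval on which it is finite. Its finite level sets are therefore countable.

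Thus each possible time has a diffuse law given the earlier edges. Almost surely there are no ties between competitors in one sector, and none between different sectors.

**Step 4: the local limit.** Choose $M_p\to\infty$ slowly. Call a planar sector *regular* if $\tau_{\min}\ge-M_p$, and form the graph of relevant edges of regular sectors. If $M_p$ grows slowly enough, Step 2 applies to these sectors, and their degrees converge to $N$ in law and in mean.

There are about $p/2$ sectors. Their lists of edges are independent, and each list is attached to a uniformly random set of atoms. Breadth-first exploration from a sector therefore converges to the following marked tree.

The root carries a Poisson list. Each atom has further sectors, indexed by a Poisson process of points $(\tau,\omega)$ with intensity $\frac12e^\tau d\tau\,d\omega$. Each such sector carries this point together with an independent Poisson list. Irrelevant edges are discarded.

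The tree is locally finite by (A17). Explorations from two roots are asymptotically independent, and the same statements hold for roots that are atoms.

The scalar and irregular sectors activate $o(p)$ atoms in probability. These atoms lie within a fixed distance of only $o(p)$ roots. Indeed, by tightness of neighborhoods of twice that radius, most roots see only atoms whose own neighborhoods have bounded size.

**Step 5: finite range of dependence.** Call a descending path *monotone* if its successive edges $e_l$ admit times $v_l\in S_{e_l}$ with $v_1\ge v_2\ge\cdots$. We claim that the tree has no infinite monotone path.

For an interval $I$, let $N_I$ count the edges of a Poisson sector with $S_e\cap I\ne\emptyset$. By Step 3, (A17) and dominated convergence, $\mathbb EN_I^2\to0$ as $I$ shrinks to a point. The same holds for $I=(-\infty,s]$ as $s\to-\infty$. So $(-\infty,V]$ has a finite partition into intervals with $\mathbb EN_I^2<2\alpha$.

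For each such $I$, the edges with $S_e\cap I\ne\emptyset$ form a branching process of atoms with mean offspring $\mathbb E[N_I(N_I-1)]/(2\alpha)<1$. An infinite monotone path would eventually stay in one of these processes. This proves the claim. By local finiteness, monotone paths from the root have bounded length almost surely.

Now compare two runs on a finite part of the tree, with different removals of atoms at its boundary. At the first disagreement in a sector, some atom blows up there and is dormant in only one run. In the other run it was removed at the boundary, or activated earlier in another sector.

In the second case, that sector has a first disagreement no later than this activation. The disagreement involves a different atom, since the first one was still dormant in both runs. Repeating the argument produces a monotone path to the boundary. Hence a sufficiently deep neighborhood determines the history of the root up to time $V$.

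Steps 3–5 show that the fraction of sectors at each stage converges in probability to the corresponding probability for the root. The same holds for the fraction of dormant atoms. By Step 3, the limits are continuous in $v$.

**Step 6: identification of the limit.** For an atom of the tree, consider its activation time when its parent sector is deleted. Let $a$ be the survival function of this time. Until the parent activates the atom, its subtree evolves as if the parent were absent. So the root is the Poisson sector with removal law $a$.

An atom stays dormant until one of its child sectors activates it. These sectors form a Poisson process, so the void probability formula gives (4).

Conversely, impose any solution of (4) as the law of independent removal times at a given depth. The equation reproduces this law at every higher level. By Step 5, the result converges to $a$ as the depth grows. This proves uniqueness up to time $V$, and $V$ is arbitrary. The convergence of the loss to $\ell_\alpha$ follows.

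It remains to find the two ends of the curve. Since $\mathbb P(\tau_{\min}\le v)\le\alpha e^v$, we have $\ell_\alpha(-\infty)=1$. Counting activations by atoms and by sectors gives

$$2\alpha\,(1-a(v))=\mathbb EJ_a(v).$$

If $a(\infty)=0$, then $\mathbb EJ_a(\infty)=2\alpha$.

If $a(\infty)>0$, infinitely many atoms are never removed. Each of them blows up at stage $0$ or $1$ unless the stage changes first. Their marks are dense in $\mathbb T$, and for large $\tau$ their positions at the second activation are $(\omega+o(1))/\tau$. So some of them have a positive value of the stage-$2$ residual and blow up too. Hence $J_a(\infty)=3$ almost surely.

In both cases $\mathbb EJ_a(\infty)=\min(2\alpha,3)$. Therefore $\ell_\alpha(+\infty)=0$ exactly when $\alpha\ge3/2$. ∎
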